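# THE COST OF STABLE GROUP RECOVERY FROM TEACHER-CHOSEN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher can choose entries from the multiplication table of a group of order $n$ so that every exact minimizer of the HyperCube objective reproduces the whole table. We determine how many entries are needed to control approximate minimizers as well. For complex slices of bounded operator norm, define the stability constant of an observation set as the worst ratio of squared score error on the table to excess objective per observation. We prove that every set of at most $3n+k$ entries, in every group, has stability constant $\Omega(n/(k+1))$. We attain this order for every finite group when $n^{1/2+\varepsilon}\lesssim k\le n$, and for solvable and symmetric groups when $n^{\varepsilon}\lesssim k\le n$. The construction also gives a homomorphism test on $O(n)$ pairs with constant soundness for all finite target groups, improving the general bound $O(n\log n)$. Finally, exact recovery requires at least $3n-2$ entries plus the rank of the Schur multiplier. This is exact for all sufficiently large abelian groups, and within an additive constant for simple groups other than the Ree groups ${}^2G_2(q)$.

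## 1 INTRODUCTION AND MOTIVATION

A recovery guarantee has two parts. Identifiability says that the optimum is correct, and stability says that nearly optimal points are nearly correct. An optimizer that stops after finitely many steps needs both.

Anonymous (2026) proves identifiability for group tables under the HyperCube factorization. Their presentation scaffold has at most $3n-2+|R_{\mathrm{indep}}|$ entries, where the last term counts pairs met while tracing relators. Their only lower bound for a teacher who knows the target is a counting bound, which gives $(3/2-o(1))n$ for group isotopes. Their guarantees concern exact minimizers.

We ask how small such a scaffold can be, and how much stability each additional entry buys. Both answers depend on the Euler characteristic
$$\chi(S)=|S|-3n+3$$
of the complex with three vertices, one edge per matrix slice, and one triangle per observation in $S$.

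### 1.1 Summary of results

All HyperCube results below use complex $n\times n$ slices.

- **Lower bound on stability.** Every recovering set $S$ admits unitary slices with constant squared score error whose total objective is within $4\chi(S)$ of the minimum (Theorem 1).
- **Matching construction.** For slices of bounded norm, the best stability constant with $3n+k$ entries is $\Theta(n/k)$. This holds for $n^{1/2+\varepsilon}\lesssim k\le n$ in every group, and for $n^\varepsilon\lesssim k\le n$ in solvable and symmetric groups (Theorem 4).
- **Linear-size homomorphism tests.** For large $n$, a single set of $(1+\gamma)n$ pairs has soundness $\Omega(\gamma)$ for all finite targets (Corollary 5).
- **Exact query counts.** Recovery obeys a cohomological lower bound, and a sufficiently short presentation can be taught with one entry per relator. The optimum is $3n-2+\binom d2$ for large abelian groups of rank $d$, and $(3+o(1))n$ for all groups (Section 4.4).

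## 2 RELATED WORK

**Group recovery.** The model is due to Huh (2025), and its Matrix AM–GM inequality to Huh et al. (2025). We take the sampled objective, the identity cross and the use of Cayley trees from Anonymous (2026). Balister et al. (2026) reconstruct an unknown group from $(1+o(1))n$ adaptive queries. Their decoder is unrestricted and uses one common labeling of rows, columns and outputs, so our lower bounds do not apply to it.

**Homomorphism testing.** The test of Blum et al. (1993), extended to nonabelian groups by Ben-Or et al. (2008), samples from all $n^2$ pairs. Shpilka & Wigderson (2006) restrict one input to an expanding generating set. This leaves $O(n\log n)$ pairs, and a test of that form needs $n\log_2n$ pairs for $(C_2)^d$. The sampling argument of Goldreich & Sudan (2006) gives a size that depends on the target group. For unitary targets, Mittal & Roy (2024) derandomize the theorem of Gowers & Hatami (2017), using $O(n\log n)$ pairs in general. They also treat small acceptance probabilities, which we do not. Chapman et al. (2026) construct much smaller stable presentations of $(C_2)^d$, with a modulus of stability that grows with $d$.

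**Techniques.** Theorem 6 applies the deficiency bound of Swan (1965). Building almost-representations from 2-cocycles goes back to Kazhdan (1982), and the carry cocycle underlies Coppersmith's example in Ben-Or et al. (2008). Our normal forms resemble the subgroup-based data structures of Das et al. (2023). Averaging over bounded fillings follows Gromov (2010). For the octahedral form of associativity, see Gowers & Long (2020).

## 3 PROBLEM SETTING

### 3.1 Model and objective

Let $G$ be a group of order $n\ge2$, and put $\delta_{abc}=\mathbf 1_{\{ab=c\}}$. A *cell* is a pair in $G^2$, and a *mask* $S$ is a nonempty set of cells. The *cross* consists of the $2n-1$ cells $(g,e)$ and $(e,g)$. Averages are uniform. We write $\operatorname{tr}$ for the normalized trace and $\|X\|_2^2=\operatorname{tr}X^\dagger X$.

A tuple $\Theta$ consists of slices $A_a,B_b,C_c\in\mathbb C^{n\times n}$, with scores $T_{abc}=\operatorname{tr}(A_aB_bC_c)$. For fixed $\lambda>0$, the objective is
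$$\mathcal J_S(\Theta)=\sum_{(a,b)\in S}\Big[\sum_c|T_{abc}-\delta_{abc}|^2+\lambda\, r(A_a,B_b,C_{ab})\Big],$$
where $r(X,Y,Z)=\|XY\|_2^2+\|YZ\|_2^2+\|ZX\|_2^2$.

Let $s\in(0,1)$ solve $s^3+2\lambda s=1$, and put $\sigma=s^3$. Minimizers have scale $s$, so we evaluate the objective at $s\Theta$ and the scores at $\Theta$. Define
$$\eta(X,Y,Z)=r(X,Y,Z)+1-4\operatorname{Re}\operatorname{tr}(XYZ),$$
which is nonnegative by Lemma 3. Expanding the squares and using $\lambda s^4=\sigma(1-\sigma)/2$ gives
$$\mathcal J_S(s\Theta)-\min\mathcal J_S=\sum_{(a,b)\in S}\mathcal E(a,b),$$
$$\mathcal E(a,b)=\sigma^2\sum_c|T_{abc}-\delta_{abc}|^2+\frac{\sigma(1-\sigma)}2\,\eta(A_a,B_b,C_{ab}).\tag{1}$$
The regular representation makes every $\mathcal E(a,b)$ vanish.

### 3.2 Recovery and stability

Put
$$\operatorname{Gap}_S(\Theta)=\frac1{|S|}\sum_{(a,b)\in S}\mathcal E(a,b),\qquad \operatorname{Err}(\Theta)=\mathbb E_{a,b}\max_c|T_{abc}-\delta_{abc}|^2 .$$
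Predicting the output whose score has the largest real part is wrong on at most a fraction $4\operatorname{Err}(\Theta)$ of the table.

The mask *recovers* $G$ if zero gap implies zero error. Let $m^+(G)$ be the least size of a recovering mask.

Fix $R\ge1$. The *stability constant* $\kappa(S)\in[0,\infty]$ is the infimum of those $\kappa$ for which
$$\operatorname{Err}(\Theta)\le\kappa\operatorname{Gap}_S(\Theta)$$
whenever all slices have operator norm at most $R$.

Some norm bound is necessary. If $|S|<n^2/3$, some triple $(a,b,c)$ shares at most one coordinate with each observed triple $(a',b',a'b')$. Set $A_a=B_b=C_c=tI$ and all other slices to zero. The objective does not depend on $t$, while the error tends to infinity with $t$.

## 4 STABILITY AND SAMPLE COMPLEXITY

### 4.1 The Euler characteristic limits stability

**Theorem 1 (Lower bound).** *Suppose that $S$ recovers $G$ or that $\kappa(S)<\infty$. Then $\chi(S)\ge1$, and some tuple $\Theta$ of unitary slices satisfies*
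$$\mathcal J_S(s\Theta)\le\min\mathcal J_S+4\chi(S),\qquad \operatorname{Err}(\Theta)\ge\frac1{576}.$$
*Consequently, for $k\ge0$, every mask with $|S|\le3n+k$ has*
$$\kappa(S)\ge\frac1{2304}\cdot\frac{3n+k}{k+3}.$$

The proof twists the regular representation by a carry cocycle. A dimension count concentrates the observed defects on a small set, while a constant fraction of defects must remain in the full table (Appendix A.2).

**The cyclic scaffold.** Particular masks can be much worse. The scaffold of Anonymous (2026) for $\mathbb Z/n$ is the cross together with column $1$. For $0\le g<n$, take
$$A_g=B_g=C_g^\dagger=e^{ig(n-g)/n^2}\rho_{\mathrm{reg}}(g).$$
Each observed phase defect is $O(1/n)$, while the defect at $(a,b)$ is $2ab/n^2$ when $a+b<n$. Hence this scaffold has $\kappa=\Omega(n^2)$.

### 4.2 Optimally stable scaffolds

Let $\mathcal G$ be any group with a bi-invariant metric, such as $\mathrm U(n)$ with the distance given by $\|\cdot\|_2$. A *labeling* is a triple of maps $A,B,D:G\to\mathcal G$. Its *defect* is
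$$\Delta(a,b)=\operatorname{dist}(A_aB_b,D_{ab}).$$
The labeling is *tied* if $A=B=D$.

**Theorem 2 (Sparse control of defects).** *For each $\varepsilon>0$ there is a constant $K_\varepsilon$ with the following property. Let $k\le n$, and assume that*
$$k\ge K_\varepsilon n^{1/2+\varepsilon},\quad\text{or that $G$ is solvable or symmetric and }k\ge K_\varepsilon n^\varepsilon.\tag{2}$$
*Then some mask $S$ contains the cross, has at most $3n+k$ cells, and satisfies*
$$\mathbb E_{a,b}\,\Delta(a,b)^2\le\frac{K_\varepsilon}k\sum_{(a,b)\in S}\Delta(a,b)^2\tag{3}$$
*for every $\mathcal G$ and every labeling. There is also a mask with at most $n+k$ cells that satisfies (3) for all tied labelings.*

We first find a mask from which every product follows in boundedly many steps. We then give each heavily used cell many disjoint alternative derivations (Appendix B). The case of general $G$ uses a theorem of Lev (1992) that depends on the classification of finite simple groups.

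To apply (3) to nonunitary slices, we need a quantitative form of the equality case in the inequality of Huh et al. (2025). Write $\bar X$ for a unitary polar factor of $X$.

**Lemma 3 (Stable Matrix AM–GM).** *We have $\eta(X,Y,Z)\ge0$. If $X,Y,Z$ have operator norm at most $R$, then, uniformly in the dimension,*
$$\|XYZ-I\|_2^2+\|X-\bar X\|_2^2+\|Y-\bar Y\|_2^2+\|Z-\bar Z\|_2^2=O_R\big(\eta(X,Y,Z)\big).$$

**Theorem 4 (Size–stability trade-off).** *If $k\le n$ satisfies (2), then*
$$\boxed{\ \min_{|S|\le3n+k}\kappa(S)=\Theta(n/k)\ }$$
*The lower constant is absolute. The upper constant depends only on $\varepsilon,\lambda,R$.*

Both statements are proved in Appendix C. In particular, for large $n$, some mask of at most $4n$ cells is as stable as the full table, up to a constant factor.

### 4.3 Homomorphism testing with linearly many pairs

**Corollary 5.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma\le1$, and let $n$ be sufficiently large in terms of $\gamma$. Every group $G$ of order $n$ has a set $P$ of at most $(1+\gamma)n$ pairs such that, for every finite group $H$ and every $f:G\to H$,*
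$$\Pr_{(a,b)\in P}[f(a)f(b)\ne f(ab)]\ \ge\ c_0\gamma\min_{\varphi\in\operatorname{Hom}(G,H)}\Pr_g[f(g)\ne\varphi(g)].$$

*Proof.* Use the tied part of Theorem 2 with $\varepsilon=1/4$, $k=\lfloor\gamma n\rfloor$ and the discrete metric. The left side of (3) is the rejection probability of the test on all pairs. By Ben-Or et al. (2008), this is at least $2/9$ times the displayed minimum. □

At least $n$ pairs are necessary. For a prime $p\nmid n$, fewer than $n$ linear equations have a nonzero solution $f:G\to\mathbb Z/p$, and this $f$ is not a homomorphism.

### 4.4 The exact recovery threshold

The *rank* of a finite abelian group is its least number of generators.

**Theorem 6 (Cohomological lower bound).** *If $S$ recovers $G$, then for every prime $p$ and every finite $\mathbb F_p[G]$-module $V$,*
$$\chi(S)\dim V\ge\dim H^0(G,V)-\dim H^1(G,V)+\dim H^2(G,V).$$
*In particular, $m^+(G)\ge3n-2+\operatorname{rank}H_2(G,\mathbb Z)$.*

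**Theorem 7 (One cell per relator).** *Let $G=\langle\Gamma\mid\mathcal R\rangle$ with $\Gamma\subseteq G\setminus\{e\}$. If $|\Gamma|+\sum_{w\in\mathcal R}|w|\le n/500$, then*
$$m^+(G)\le3n-2+|\mathcal R|-|\Gamma|.$$

**Corollary 8 (Query counts).**

1. *For every finite group and every $\varepsilon>0$, we have $3n-2\le m^+(G)\le3n+O_\varepsilon(n^{1/2+\varepsilon})$.*
2. *For abelian $G$ of rank $d$ and order above an absolute constant, $m^+(G)=3n-2+\binom d2$.*
3. *For simple $G$ other than ${}^2G_2(q)$, we have $m^+(G)=3n+O(1)$.*

The proofs are in Appendices A.3 and D. Theorem 6 also shows that two scaffolds of Anonymous (2026, Appendix G.2) have minimum size at every order: the cyclic scaffold, and the breadth-first scaffold for $(C_2)^d$.

## 5 CONCLUSION

Exact HyperCube recovery costs $(3+o(1))n$ teacher-chosen entries for every group. For bounded slices and budgets in the range of Theorem 4, stability constant $\kappa$ costs a further $\Theta(n/\kappa)$ entries. These results do not address uniformly random masks or the convergence of training.

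**Open questions.** *Small budgets:* is order $n/k$ attainable when $k$ is polylogarithmic in $n$? *Classification error:* does Theorem 1 hold with the misclassification rate in place of squared score error? *Exact counts:* is the best bound in Theorem 6 always within an additive constant of $m^+(G)$?

## A PROOFS OF THE LOWER BOUNDS

### A.1 From cochains to unitary slices

Let $Y_S$ be the following complex. Its vertices are three copies of $G$, and it has all $3n^2$ edges between different copies. A triple $(x,y,z)$, with one vertex in each copy, *lies over* the cell $(x^{-1}y,y^{-1}z)$. It is a triangle of $Y_S$ when that cell belongs to $S$. The group $G$ acts freely on $Y_S$ by left multiplication.

Fix a prime $p$ and put $\zeta=e^{2\pi i/p}$. A *cochain* $\xi=(\alpha,\beta,\gamma)$ consists of three maps $G^2\to\mathbb F_p$. On all of $G^3$, define
$$\partial\xi(x,y,z)=\alpha(x,y)+\beta(y,z)-\gamma(x,z).$$
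Let $\Theta_\xi$ be the unitary tuple whose nonzero entries are
$$(A_a)_{x,xa}=\zeta^{\alpha(x,xa)},\qquad (B_b)_{y,yb}=\zeta^{\beta(y,yb)},\qquad (C_c)_{xc,x}=\zeta^{-\gamma(x,xc)}.$$
Its scores are
$$T_{abc}=\delta_{abc}\,t(a,b),\qquad t(a,b)=\mathbb E_x\,\zeta^{\partial\xi(x,xa,xab)}.\tag{4}$$
Here $r=3$, and $|1-t|^2\le2(1-\operatorname{Re}t)$ because $|t|\le1$. So (1) gives
$$\mathcal E(a,b)\le2\big(1-\operatorname{Re}t(a,b)\big)\le4\Pr_x[\partial\xi(x,xa,xab)\ne0].\tag{5}$$

**Lemma A.1.** *If $S$ recovers $G$ or $\kappa(S)<\infty$, then $H^1(Y_S;\mathbb F_p)=0$.*

*Proof.* Suppose that $\partial\xi$ vanishes on the triangles of $Y_S$. By (5), $\Theta_\xi$ has zero gap, so it has zero error. By (4), $\partial\xi$ then vanishes on $G^3$.

Put $h_1(y)=\alpha(e,y)$ and $h_2(z)=\gamma(e,z)$. Then $\beta(y,z)=h_2(z)-h_1(y)$, and
$$h_1(y)-\alpha(x,y)=h_2(z)-\gamma(x,z)$$
for all $x,y,z$. The common value depends only on $x$; call it $h_0(x)$. Thus $\xi$ is the coboundary of the vertex function $(h_0,h_1,h_2)$. □

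### A.2 Proof of Theorem 1

Choose $u\in G$ of prime order $p$. In this proof, *invariant* means invariant under simultaneous left multiplication by $u$.

**1. Dimension count.** Invariant cochains form a space of dimension $3n^2/p$. The map $\partial$ sends them to invariant functions on the triangles of $Y_S$, which form a space of dimension $|S|n/p$.

By Lemma A.1, each element of the kernel is the coboundary of a vertex function $h$. Invariance and connectedness make $h(uv)-h(v)$ independent of the vertex $v$. Such functions form a space of dimension at most $3n/p+1$, and constant functions have zero coboundary. Hence the kernel has dimension at most $3n/p$, and the image has codimension at most
$$(|S|-3n+3)\,n/p=\chi(S)\,n/p .$$

**2. Few observed defects.** Choose $\theta:G\to\{0,\dots,p-1\}$ with $\theta(ux)\equiv\theta(x)+1\pmod p$. Let all three components of $\xi_0$ be $\mathbf 1_{\{\theta(y)<\theta(x)\}}$. The integer
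$$\theta(y)-\theta(x)+p\,\mathbf 1_{\{\theta(y)<\theta(x)\}}\tag{6}$$
is the least nonnegative residue of $\theta(y)-\theta(x)$, so it is invariant. Applying $\partial$ over the integers cancels the terms in $\theta$. It follows that $\partial\xi_0$ is invariant.

By Gaussian elimination, every coset of a subspace of codimension $m$ in $\mathbb F_p^N$ contains a vector with at most $m$ nonzero coordinates. So there is an invariant cochain $\xi_1$ such that, for $\xi=\xi_0+\xi_1$, the function $\partial\xi$ is nonzero on at most $\chi(S)n/p$ orbits of triangles of $Y_S$. These contain at most $\chi(S)n$ triangles. By (5), every tuple $\Theta_{j\xi}$ with $j\in\mathbb F_p$ has total excess at most $4\chi(S)$.

**3. Many defects overall.** Let $\nu=\Pr_{x,y,z}[\partial\xi(x,y,z)\ne0]$. We show that $\nu\ge1/24$, using a majority argument in the style of Blum et al. (1993).

Write $\xi=(\alpha,\beta,\gamma)$ and set
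$$F_A(x,y)=\theta(y)-\theta(x)+p\,\alpha(x,y)\in\mathbb Z/p^2 .$$
Define $F_B$ and $F_C$ in the same way from $\beta$ and $\gamma$. These functions are invariant by (6), and $\partial F=p\,\partial\xi$. For $j\in\mathbb Z/p$, put
$$\Phi_j(x,y)=F_A(x,y)-F_A(u^jx,y)=F_A(x,y)-F_A(x,u^{-j}y).$$
Then $\Phi_j\equiv j\pmod p$, and
$$\Phi_{i+j}(x,y)=\Phi_i(x,y)+\Phi_j(u^ix,y).\tag{7}$$

For uniform $x,y,z$, each of the identities
$$\Phi_j(x,y)=F_C(x,z)-F_C(u^jx,z),\qquad \Phi_j(x,y)=F_B(u^{-j}y,z)-F_B(y,z)$$
follows from the vanishing of $\partial F$ at two uniformly distributed triples. Each therefore fails with probability at most $2\nu$.

The first right side does not involve $y$, and the second does not involve $x$. So resampling either argument changes $\Phi_j$ with probability at most $4\nu$, and resampling both changes it with probability at most $8\nu$. Hence $\Phi_j$ takes some value $\varphi(j)$ with probability at least $1-8\nu$.

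If $\nu<1/24$, then (7) and a union bound make $\varphi:\mathbb Z/p\to\mathbb Z/p^2$ a homomorphism. This is impossible, because $\varphi(1)\equiv1\pmod p$ has order $p^2$.

**4. Conclusion.** The average of $1-\operatorname{Re}\zeta^{j\partial\xi}$ over $j\in\mathbb F_p$ and over $G^3$ equals $\nu$. Thus some $\Theta_{j\xi}$ has $\mathbb E_{a,b}(1-\operatorname{Re}t(a,b))\ge1/24$. By Cauchy–Schwarz, its error is at least $1/576$.

By hypothesis its gap is positive, so $\chi(S)\ge1$. Finally, if $|S|\le 3n+k$,
$$2304\,\kappa(S)\ge\frac{|S|}{\chi(S)}=1+\frac{3n-3}{\chi(S)}\ge\frac{3n+k}{k+3}.\qquad\square$$

### A.3 Proof of Theorem 6

The complex $Y_S$ is connected. By Lemma A.1, its augmented chain complex
$$\mathbb F_p[G]^{|S|}\to\mathbb F_p[G]^{3n}\to\mathbb F_p[G]^3\to\mathbb F_p\to0$$
is exact, so it extends to a free resolution. Applying $\operatorname{Hom}_G(\cdot,V)$ gives $V^3\to V^{3n}\to V^{|S|}$. The first two cohomology groups of this complex are $H^0(G,V)$ and $H^1(G,V)$, and its final cokernel contains $H^2(G,V)$. Taking the alternating sum of dimensions proves the inequality.

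For $V=\mathbb F_p$, the universal coefficient theorem and the finiteness of $H_1(G,\mathbb Z)$ give
$$\dim H^2-\dim H^1=\dim\operatorname{Hom}(H_2(G,\mathbb Z),\mathbb F_p).$$
Maximizing over $p$ yields $\chi(S)\ge1+\operatorname{rank}H_2(G,\mathbb Z)$. □

## B CONSTRUCTION OF STABLE SCAFFOLDS

A mask $S_0$ has *depth* $L$ if every cell $t$ has a list $t_1,\dots,t_\ell\in S_0$, with $\ell\le L$, such that $\Delta(t)\le\sum_i\Delta(t_i)$ for all labelings. *Tied depth* is defined in the same way using only tied labelings.

### B.1 Bounded derivations

**Proposition B.1.** *Every group of order $n$ has a mask of tied depth $O_\varepsilon(1)$ with at most $n+O_\varepsilon(n^{1/2+\varepsilon})$ cells. For solvable and symmetric groups, $n+O_\varepsilon(n^\varepsilon)$ cells suffice.*

*Proof.* We may assume that $\varepsilon\le1/2$ and that $n$ is large in terms of $\varepsilon$. *Bounded* means bounded in terms of $\varepsilon$. Put $q=\lceil n^\varepsilon\rceil\ge4$.

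**Moves.** Consider words in letters $[g]$, for $g\in G$. Once a cell $(a,b)$ has been selected, a *move* may replace adjacent letters $[a][b]$ by $[ab]$, or conversely. Write $v\sim w$ if boundedly many moves turn $v$ into $w$.

Under a tied labeling, a move changes the value of a word by distance $\Delta(a,b)$, by bi-invariance. It therefore suffices to arrange that $[a][b]\sim[ab]$ for all $a,b$.

If two words of bounded length have the same product in $G$, we can *impose* $v\sim w$ by selecting the cells that multiply each word out from the left. This costs boundedly many cells.

**Small generating sets.** Every subgroup $H$ has a subset $Y$ of size $O_\varepsilon(q)$ such that each element of $H$ is a word of bounded length over $Y$. To see this, let $Z\subseteq H$, and let $Y'$ consist of $q$ independent uniform elements of $H$. Then
$$\mathbb E|ZY'|=|H|\big(1-(1-|Z|/|H|)^q\big)\ge0.6\min(q|Z|,|H|).$$
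Start from $Z=\{e\}$. Boundedly many such multiplications give $|Z|>|H|/2$, and then $ZZ=H$. Take $Y$ to consist of $e$ and the sets $Y'$ used. We call $Y$ a *basis* of $H$.

**Normal forms.** A *normal form* for $H$ consists of an alphabet $X\subseteq H$ containing $e$ and, for each $h\in H$, a word $w_h$ over $X$ of bounded length with product $h$. We require
$$w_gw_h\sim w_{gh}\quad(g,h\in H),\qquad [x]\sim w_x\quad(x\in X).$$
The second condition can always be imposed at cost $O_\varepsilon(|X|)$. The trivial group has a normal form using the cell $(e,e)$. We extend a normal form from $H$ to a larger subgroup $H'$ in two cases.

*(i) The index $[H':H]$ is $m$.* Choose a right transversal $T$ and a basis $Y$ of $H'$. Put $w'_{ht}=w_h[t]$ for $h\in H$ and $t\in T$. For each $x\in X\cup T$, impose an expression of $[x]$ as a bounded word over $Y$. For $t\in T$ and $y\in Y$, impose $[t][y]\sim w'_{ty}$.

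To multiply two new normal forms, expand the second over $Y$ and absorb its letters one at a time. The result is $w_hw_{h_1}\cdots w_{h_\ell}[t']$ with $\ell$ bounded, and this reduces by the normal form of $H$.

This case adds $m$ letters and $O_\varepsilon(|X|+mq)$ cells.

*(ii) $H$ is normal in $H'$, and $H'/H$ is cyclic.* Let $tH$ generate the quotient, and let $m$ be its order. Choose a bounded $J$ with $q^J\ge2n$. Select all cells of $Z\times Z$, where
$$Z=\{t^{jq^i}:0\le j<2q,\ 0\le i<J\}.$$
For $0\le N<q^J$ with base-$q$ digits $N_i$, put $v_N=\prod_{i<J}[t^{N_iq^i}]$. Two letters of $Z$ commute in two moves. Adding digits and splitting off a carry are also moves. Hence $v_Nv_{N'}\sim v_{N+N'}$ whenever $N+N'<q^J$.

Put $w'_{ht^N}=w_hv_N$ for $0\le N<m$, and choose a basis $Y$ of $H$. Impose the following relations:

- $v_m\sim w_{t^m}$;
- an expression of $[x]$ as a bounded word over $Y$, for each $x\in X$;
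- $[y]\sim w_y$, for each $y\in Y$;
- $[z][y]\sim u_{z,y}[z]$, for $z\in Z$ and $y\in Y$, where $u_{z,y}$ is a bounded word over $Y$ with product $zyz^{-1}$.

In $w_hv_Nw_{h'}v_{N'}$, expand $w_{h'}$ over $Y$ and move it to the left through the $J$ letters of $v_N$. Its length stays bounded, so the word reduces to $w_{h''}v_{N+N'}$ for some $h''\in H$. If $N+N'\ge m$, finish by using
$$v_{N+N'}\sim v_mv_{N+N'-m}\sim w_{t^m}v_{N+N'-m}.$$

This case adds $O_\varepsilon(q)$ letters and $O_\varepsilon(|X|+q^2)$ cells.

**Subgroup chains.** Lev (1992) proves that every finite group $H$ of composite order has a proper subgroup of order at least $\sqrt{|H|}$. Apply this repeatedly, starting from $G$, until a group of prime order is reached. Let $H_1$ be the last group in the sequence with order at least $\sqrt n$.

If $H_1$ has prime order, use case (ii) for $1<H_1$ and case (i) for $H_1\le G$. Otherwise let $H_2$ be the next group. All indices in $1\le H_2\le H_1\le G$ are then at most $\sqrt n$, and we use case (i) three times. Either way, $G$ has a normal form using $O_\varepsilon(n^{1/2+\varepsilon})$ cells.

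For solvable $G$, take a composition series. Use case (ii) for the steps of index greater than $n^\varepsilon$, of which there are at most $1/\varepsilon$. Merge consecutive remaining steps into blocks, closing a block once its index reaches $n^\varepsilon$ or its run ends. This gives at most $2/\varepsilon+1$ blocks, each of index at most $n^{2\varepsilon}$, and we use case (i) for them. The cost is $O_\varepsilon(n^{3\varepsilon})$. For symmetric groups, apply the same merging to the point-stabilizer chain, whose indices are at most $n^\varepsilon$ for large $n$. In both families, replace $\varepsilon$ by $\varepsilon/3$.

**Reaching every element.** Finally, select the $n-1$ cells of a breadth-first Cayley tree over the final alphabet $X$. This tree has bounded height, so $[g]\sim w_g$ for every $g$. Therefore $[a][b]\sim w_aw_b\sim w_{ab}\sim[ab]$. □

**Lemma B.2 (Untying).** *If $P$ has tied depth $L$, then its union with the cross has depth $4L+3$.*

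*Proof.* Given a labeling, put $f(g)=D_gD_e^{-1}$. The tied labeling $f$ has defect $\Delta_f(a,b)=\operatorname{dist}(D_aD_e^{-1}D_b,D_{ab})$. Since $A_aB_b=(A_aB_e)(A_eB_e)^{-1}(A_eB_b)$,
$$|\Delta(a,b)-\Delta_f(a,b)|\le\Delta(a,e)+\Delta(e,e)+\Delta(e,b).\tag{8}$$
Apply (8) to the given cell and to each cell in its list. □

### B.2 Reinforcing heavily used cells

**Lemma B.3.** *Let $S_0$ have depth $L$, and let $0<h\le n/50$. There is a mask $S\supseteq S_0$ with $|S|\le|S_0|+7h$ such that every labeling satisfies*
$$\mathbb E_t\,\Delta(t)^2\le\frac{50L^2}h\sum_{t\in S}\Delta(t)^2 .$$
*The same holds with tied depth and tied labelings.*

*Proof.* Let $\mu(t)$ be the number of occurrences of $t$ in all $n^2$ lists, divided by $Ln^2$. Then $\sum_t\mu(t)\le1$, and Cauchy–Schwarz gives
$$\mathbb E_t\,\Delta(t)^2\le L^2\sum_{t\in S_0}\mu(t)\Delta(t)^2.\tag{9}$$

Fix $t=(a,b)$ and put $(x_0,y_0,z_0)=(e,a,ab)$. Given $x_1,y_1,z_1\in G$, let $t_{ijl}=(x_i^{-1}y_j,\,y_j^{-1}z_l)$, so that $t_{000}=t$. Call the set $O=\{t_{ijl}:ijl\ne000\}$ an *octahedron for $t$*.

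Abbreviate $A_{ij}=A_{x_i^{-1}y_j}$, $B_{jl}=B_{y_j^{-1}z_l}$ and $D_{il}=D_{x_i^{-1}z_l}$. For $j=0,1$, the element
$$A_{0j}B_{j0}=(A_{0j}B_{j1})(A_{1j}B_{j1})^{-1}(A_{1j}B_{j0})$$
is within $\Delta(t_{0j1})+\Delta(t_{1j1})+\Delta(t_{1j0})$ of $D_{01}D_{11}^{-1}D_{10}$. Also, $A_{01}B_{10}$ is within $\Delta(t_{010})$ of $D_{00}$. So $\Delta(t)$ is at most the sum of the other seven defects, and
$$\Delta(t)^2\le49\sum_{t'\in O}\Delta(t')^2.\tag{10}$$

We now choose $\lfloor h\mu(t)\rfloor$ octahedra for each $t\in S_0$, all pairwise disjoint. There are at most $h$ in total, and they can be chosen greedily. Indeed, for uniform $x_1,y_1,z_1$, each of the seven cells equals a prescribed cell with probability at most $1/n$. A random octahedron therefore meets the earlier ones with probability at most $49h/n<1$.

Let $S$ be the union of $S_0$ and these octahedra. By (10) and disjointness,
$$h\sum_{t\in S_0}\mu(t)\Delta(t)^2\le\sum_{t\in S_0}\big(1+\lfloor h\mu(t)\rfloor\big)\Delta(t)^2\le50\sum_{t\in S}\Delta(t)^2 .$$
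Combining this with (9) proves the lemma. □

*Proof of Theorem 2.* Take $K_\varepsilon$ large enough that the mask in Proposition B.1 has at most $n+k/2$ cells. Add the cross by Lemma B.2, and apply Lemma B.3 with $h=k/50$. For tied labelings, omit the cross. Enlarging $K_\varepsilon$ if necessary gives (3). □

## C FROM THE OBJECTIVE TO DEFECTS

### C.1 Proof of Lemma 3

Put
$$M=\begin{pmatrix}0&X&0\\0&0&Y\\Z&0&0\end{pmatrix},\qquad\text{so that}\qquad\eta=3\|M^2\|_2^2+1-4\operatorname{Re}\operatorname{tr}M^3 .$$
Choose an orthonormal basis in which $M$ is upper triangular, and let $\Lambda=\operatorname{diag}(\mu_i)$ be its diagonal. Then
$$\eta=3\|M^2-\Lambda^2\|_2^2+\mathbb E_i\,\psi(\mu_i),\qquad\psi(\mu)=3|\mu|^4+1-4\operatorname{Re}\mu^3 .$$
For $\mu=ve^{i\vartheta}$ with $v\ge0$,
$$\psi(\mu)=(v-1)^2(3v^2+2v+1)+4v^3(1-\cos3\vartheta),$$
$$|1-\mu^3|^2=(v-1)^2(v^2+v+1)^2+2v^3(1-\cos3\vartheta).$$
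Hence $\eta\ge0$. For $|\mu|\le R$, both $|1-\mu^3|^2$ and $(|\mu|-1)^2$ are $O_R(\psi(\mu))$.

Write $U\approx V$ for $\|U-V\|_2=O_R(\sqrt\eta)$. All matrices below have operator norm $O_R(1)$, so these relations can be multiplied. We have $M^2\approx\Lambda^2$ and $\Lambda^3\approx I$, and therefore $M^6\approx I$. The matrix $P=(I-M^3)/2$ thus satisfies $P^2\approx P$. Its eigenvalues are $(1-\mu_i^3)/2$, so
$$|\operatorname{tr}(3P^2-2P^3)|=O_R(\eta).\tag{11}$$

We next show that $P\approx0$. Let $Q$ be the spectral projection of $PP^\dagger$ for $(1/4,\infty)$. Then $Q=PN$ for some $N$ with $\|N\|_{\mathrm{op}}\le2$, so $PQ=P^2N\approx Q$. The matrix $P'=(I-Q)P$ has operator norm at most $1/2$ and satisfies $P'Q\approx0$. Hence
$$P'\approx P'P=P'QP+P'^2\approx P'^2 .$$
Since $\|P'^2\|_2\le\frac12\|P'\|_2$, this forces $P'\approx0$. Consequently
$$P\approx QP\approx P_0:=Q+QP(I-Q).$$

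The matrix $P_0$ is idempotent and has the same trace as $Q$. Put $\Xi=P-P_0$. The terms linear in $\Xi$ cancel in the expansion
$$\operatorname{tr}(3P^2-2P^3)=\operatorname{tr}Q+\operatorname{tr}(3\Xi^2-6P_0\Xi^2-2\Xi^3)=\operatorname{tr}Q+O_R(\eta).$$
By (11), $\|Q\|_2^2=\operatorname{tr}Q=O_R(\eta)$. So $P\approx QP\approx0$.

We have shown that $M^3\approx I$, and in particular $XYZ\approx I$. Also $M\approx M^4\approx\Lambda^4\approx\Lambda$, so $M^\dagger M\approx I$. In the original basis, $M^\dagger M=\operatorname{diag}(Z^\dagger Z,X^\dagger X,Y^\dagger Y)$. The proof is completed by $\|X-\bar X\|_2\le\|X^\dagger X-I\|_2$ and its analogues for $Y$ and $Z$. □

### C.2 Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, take $S$ from Theorem 2. Implied constants below may depend on $\varepsilon,\lambda,R$.

Let $\Theta$ have slices of operator norm at most $R$, and let $\Delta$ be the defect of the unitary labeling $(\bar A,\bar B,\bar C^\dagger)$. By (1) and Lemma 3, $\Delta(a,b)^2\lesssim\mathcal E(a,b)$ at every cell.

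Compare an arbitrary cell $(a,b)$ with the cross cell $(ab,e)$, which has the same product. For every $c$,
$$|T_{abc}-\delta_{abc}|\le R\,\|A_aB_b-A_{ab}B_e\|_2+\sigma^{-1}\sqrt{\mathcal E(ab,e)}.$$
Apply Lemma 3 at $(a,e)$ and $(e,b)$ to replace $A_a$ and $B_b$ by their polar factors. Apply it at $(ab,e)$ to replace $A_{ab}B_e$ by $\bar C_{ab}^\dagger$. This gives
$$\max_c|T_{abc}-\delta_{abc}|^2\lesssim\Delta(a,b)^2+\mathcal E(a,e)+\mathcal E(e,b)+\mathcal E(ab,e).\tag{12}$$
Average over $(a,b)$ and use (3). Since $S$ contains the cross and $|S|\le4n$,
$$\operatorname{Err}(\Theta)\lesssim\Big(\frac1k+\frac1n\Big)\sum_{(a,b)\in S}\mathcal E(a,b)\lesssim\frac nk\operatorname{Gap}_S(\Theta).\qquad\square$$

## D EXACT SCAFFOLDS

**Lemma D.1.** *Let $S$ contain the cross. Suppose that every map $f$ from $G$ to a group that satisfies $f(a)f(b)=f(ab)$ on $S$ is a homomorphism. Then $S$ recovers $G$.*

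*Proof.* Let $\Theta$ have zero gap. Lemma 3, applied with any bound on the norms of its slices, shows that they are unitary and that $\Delta=0$ on $S$. By (8), $\Delta_f=0$ on $S$, and hence everywhere by hypothesis. A second use of (8) gives $\Delta=0$ everywhere. Now (12) gives zero error. □

### D.1 Proof of Theorem 7

Discard empty relators. No relator has length one, since $e\notin\Gamma$. Pad each relator of length two with a cancelling pair. All relators now have length at least three, and their total length is at most $n/250$. Begin by selecting the cross.

**1. Naming.** Let $U=\{e\}\cup\Gamma$. A *naming step* selects a cell $(a,b)\in U^2$ with $ab\notin U$, and adds $ab$ to $U$. Since $\Gamma$ generates $G$, we can perform naming steps until $|U|=\lfloor n/10\rfloor$.

**2. A disc for each relator.** For a relator of length $m$, take a disc with boundary vertices $p_j$, inner vertices $q_j$ and center $z$, with indices modulo $m$. Its triangles are
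$$p_{j-1}p_jq_j,\qquad p_jq_jq_{j+1},\qquad zq_jq_{j+1}.$$
It has $3m$ triangles and $4m$ interior edges.

Give each vertex a value in $G$, and label an oriented edge $v\to v'$ by $v^{-1}v'$. The value of $p_j$ is the $j$-th prefix of the relator. Orient each boundary edge so that its label is the corresponding generator. Then choose the values of $z,q_1,\dots,q_m$ in this order, each different from all earlier values in the disc. Orient each interior edge toward its later endpoint.

We require the interior labels of all the discs to be distinct and to lie outside $U$. Let $W$ be the set of these labels, so that $|W|\le4n/250$ throughout. Each $q_j$ has at most five earlier neighbors. Their values are distinct, so the new labels are distinct from one another. The remaining requirements exclude at most $5(|U|+|W|)+2m+1<n$ values of $q_j$. The choices are therefore possible.

Each triangle has a sink, so its edges can be written $v_0\to v_1\to v_2$ and $v_0\to v_2$. Select the cell $(v_0^{-1}v_1,v_1^{-1}v_2)$ for every triangle.

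**3. Naming the remaining elements.** Continue the naming steps, never adding an element of $W$, until $UU\subseteq U\cup W$. Note that $4|W|<|U|$. We claim that $UU=G$. The argument is a standard small-doubling argument of Freiman type.

Put $N(g)=|Ug\setminus U|$. This function is subadditive, satisfies $N(g^{-1})=N(g)$, and is at most $|W|$ on $U$. Suppose that $N(g)\le2|W|$ and $x\in\Gamma$. Then $N(gx)\le3|W|<|U|$, so $gx\in U^{-1}U$, and hence $N(gx)\le2|W|$. By induction, $N\le2|W|$ on all of $G$. Averaging gives
$$|U|\,(1-|U|/n)\le2|W|<|U|/2 .$$
Thus $|U|>n/2$, which proves the claim. In particular, $G$ is the disjoint union of $U$ and $W$.

**4. Attaching the discs.** In each disc, consider the $m+1$ edges $p_jq_j$ and $zq_1$. For each of their labels $g$, select a cell $(a,b)\in U^2$ with $ab=g$.

Each disc now accounts for $4m+1$ cells, which is one more than its number of interior edges. The total number of selected cells is at most
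$$(2n-1)+(|U|-1-|\Gamma|)+(|W|+|\mathcal R|)=3n-2+|\mathcal R|-|\Gamma|.$$

**5. Recovery.** Suppose that $f(a)f(b)=f(ab)$ on the selected cells. Then $f(e)$ is the identity. The discs show that $f|_\Gamma$ satisfies every relator, so $f|_\Gamma$ extends to a homomorphism $\varphi$ on $G$.

The naming cells give $f=\varphi$ on $U$. Step 4 extends this agreement to the labels of $p_jq_j$ and $zq_1$. Agreement on two edges of a triangle implies agreement on the third. The three families of triangles, taken in the order listed, therefore give $f=\varphi$ on $W$. So $f=\varphi$, and Lemma D.1 applies. □

### D.2 Proof of Corollary 8

Part 1 follows from Theorem 6, Proposition B.1 and Lemma D.1.

For part 2, write $G=\prod_{i=1}^d\langle x_i\rangle$, where $x_i$ has order $m_i$. The multiplier $H_2(G,\mathbb Z)=\Lambda^2G$ has rank $\binom d2$, which gives the lower bound. For the upper bound, take the generators
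$$x_{i,j}=x_i^{\lfloor m_i/2^j\rfloor},\qquad1\le j\le\lfloor\log_2m_i\rfloor .$$
They are distinct, differ from $e$, and include each $x_i$. For each of them, impose the relation $x_{i,j}^2x_i^{b}=x_{i,j-1}$, where $b\in\{0,1\}$ is the appropriate binary digit of $m_i$ and $x_{i,0}$ is the empty word. Add the $\binom d2$ commutators of the $x_i$. This presents $G$, has length $O(\log^2n)$, and satisfies $|\mathcal R|-|\Gamma|=\binom d2$. Theorem 7 applies for large $n$.

For part 3, cyclic groups of large prime order are covered by part 2. Guralnick et al. (2008, Theorem A) prove that every nonabelian finite simple group, with the possible exception of ${}^2G_2(q)$, has a presentation with $O(1)$ generators and relators and total word length $O(\log n)$. Eliminate trivial and repeated generators by substitution, and apply Theorem 7. The finitely many small groups are absorbed in the constant. □
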